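# A Short Convergence Proof for Graph Block-Structured Gradient Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The GB-GHTP algorithm of Jie, Wang, Chen, Li and Wu detects subgraphs in interdependent networks by means of approximate head and tail projections. Its main theorem bounds the error of each iterate by the error of the previous one. We prove a sharper bound in three short steps, with no auxiliary lemma, case distinction or free parameter. Like the original proof, ours assumes weak restricted strong convexity on the sets of nodes that the iterations visit. Under the original condition $c_H(1-\delta)>\delta$, our bound implies the published one for all step sizes $\eta\le\xi$, and for larger step sizes once an absolute value is inserted. Two examples show that the printed statement is false without the convexity assumption in this form, and without the absolute value. The new proof also closes a gap in the original. For $\eta=\xi$ and sufficiently small $\delta$, it gives linear convergence up to a noise term without boosting the head projection.

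**INDEX TERMS** Subgraph detection, sparse optimization, approximate projections, convergence analysis.

## I. INTRODUCTION

Let $\mathbb{G}=(\mathbb{V},\mathbb{E})$ be a network whose $N$ nodes are divided into blocks $\mathbb{V}^1,\dots,\mathbb{V}^K$. The blocks may be snapshots of a dynamic network, communities of a social network, or layers of a dual network. Jie et al. [1] model the search for a significant subgraph in every block as

$$\min_{x=(x^1,\dots,x^K)}F(x)\quad\text{s.t.}\quad \operatorname{supp}(x^k)\in\mathbb{M}_k(\mathbb{G},s_k),\quad k=1,\dots,K, \tag{1}$$

where $\mathbb{M}_k$ encodes a topological constraint such as connectivity. Exact projection onto such constraints is NP-hard in general. Their algorithm, GB-GHTP, therefore uses two approximate projections. Its main guarantee [1, Thm. 1] concerns objectives with weak restricted strong convexity (WRSC). It asserts that, for every feasible $x$, the iterates satisfy

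$$\|x^{i+1}-x\|\le\alpha\|x^i-x\|+\beta\gamma. \tag{2}$$

Here $\alpha,\beta$ are explicit constants, and $\gamma$ is a restricted norm of $\nabla F(x)$.

This statement cannot be proved word for word, because it is false in two respects. It allows step sizes $\eta$ above the WRSC parameter $\xi$, for which its $\alpha$ can be negative. It also names a family of supports for WRSC that need not contain the sets on which its proof uses WRSC. We prove the theorem, with its published constants, under the hypotheses that the published proof uses. Our contributions are as follows:

- **A shorter proof of a sharper bound**. Assuming WRSC on the sets that the iterations visit, we prove (2) for every $\eta>0$ using the triangle inequality, the Pythagorean theorem and the monotonicity of one scalar function (Theorem 1).
- **The published guarantees**. Under the further condition $c_H(1-\delta)>\delta$ of [1], a few lines of arithmetic give the published constants for $\eta\le\xi$, and corrected ones for $\eta>\xi$ (Theorem 2). When $\alpha<1$, the published error and time bounds follow (Theorem 3).
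- **Weaker demands on the projections**. They need only compete with the support of $x$. For $\eta=\xi$ and small enough $\delta$, any approximation factors give a contraction (Remark 3).

Section II reviews earlier proofs. Section III fixes the setting, and Section IV states the algorithm and the theorems. Section V gives the two counterexamples, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

### A. APPROXIMATE PROJECTIONS

Hegde, Indyk and Schmidt developed head and tail projections for model-based compressive sensing [2] and gave nearly linear time implementations for graphs [3]. Giryes and Needell [4] used a similar pair of projections for redundant dictionaries. Zhou and Chen [5] treated general objectives on one graph, and the proof in [1] extends theirs to several blocks.

The shortest earlier proofs that we know rest on the head lemma of [2, Lemma 10]. Versions of it appear in [5], [6] and [1, Lemma 2]. Its proof bounds the projected gradient from above and below, distinguishes two cases, replaces a square root by a tangent line, and optimizes the point of tangency. The proofs in [1], [5] then add a comparison over a symmetric difference of supports. We need none of these steps.

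The head lemma requires the projection to compete with the support of the whole residual $x^i-x$. This is assumed in [2], [6], but it is not provided in [1]. There, the restriction of $\nabla F(x^i)-\nabla F(x)$ to $\operatorname{supp}(x)$ is claimed to have norm at least $(1-\delta)\|x^i-x\|/\xi$. WRSC gives this only when $x^i$ is supported in $\operatorname{supp}(x)$. Step 2 of our proof closes this gap.

### B. GREEDY SPARSE OPTIMIZATION

Several of our ingredients come from the analysis of exact thresholding. Inequality (8) below is the standard debiasing estimate, used in [7] and in [1]. Splitting the pruning error into its parts on and off the merged support, as in our Step 1, follows Foucart's analysis [8] of CoSaMP [9], with his factor $2$ replaced by $1+c_T$. That a least-squares step leaves little mass outside the true support is familiar from subspace pursuit [10], [11].

Two points appear to be new. We carry this last fact into the next head projection (Step 2). We also replace the head lemma by one application of a diagonal matrix of norm at most one (Step 3).

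## III. PROBLEM FORMULATION

All norms are Euclidean, and $F:\mathbb{R}^N\to\mathbb{R}$ is differentiable. For $S\subseteq\mathbb{V}$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The family $\mathbb{M}_k(\mathbb{G},s_k)$ consists of the admissible subsets of $\mathbb{V}^k$ with at most $s_k$ nodes, for example the connected ones. With $s=\sum_k s_k$, a set belongs to $\mathbb{M}(\mathbb{G},s)$ if its part in each block $k$ belongs to $\mathbb{M}_k(\mathbb{G},s_k)$. The family $\mathbb{M}(\mathbb{G},js)$ is obtained by multiplying every $s_k$ by $j$.

Throughout, we fix an arbitrary target $x$ with

$$\Phi=\operatorname{supp}(x)\in\mathbb{M}(\mathbb{G},s).$$

## IV. METHODOLOGY

### A. PRELIMINARIES

Each block has a head projection $\mathrm{H}_k$ and a tail projection $\mathrm{T}_k$, with factors $0<c_{H_k}\le1\le c_{T_k}$. They map a vector $z$ on $\mathbb{V}^k$ to subsets of $\mathbb{V}^k$ such that, for all $S\in\mathbb{M}_k(\mathbb{G},s_k)$,

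$$\|z_{\mathrm{H}_k(z)}\|\ge c_{H_k}\|z_S\|,\qquad \|z-z_{\mathrm{T}_k(z)}\|\le c_{T_k}\|z-z_S\|.$$

In [1] these inequalities are required for sets of up to $2s_k$ and $5s_k$ nodes, respectively, which is a stronger assumption.

For $z\in\mathbb{R}^N$, let $\mathrm{H}(z)$ and $\mathrm{T}(z)$ be the unions of the outputs over the blocks. Put $c_H=\min_k c_{H_k}$ and $c_T=\max_k c_{T_k}$. Squaring and summing over the blocks gives

$$\|z_{\mathrm{H}(z)}\|\ge c_H\|z_\Phi\|,\qquad \|z-z_{\mathrm{T}(z)}\|\le c_T\|z_{\Phi^c}\|. \tag{3}$$

The error analysis uses nothing else about the blocks.

### B. THE GB-GHTP ALGORITHM

Given a step size $\eta>0$, GB-GHTP [1, Alg. 1] starts from $x^0=0$. Iteration $i$ computes

1) $\Omega=\mathrm{H}(\nabla F(x^i))$ and $\Gamma=\operatorname{supp}\big(x^i-\eta(\nabla F(x^i))_\Omega\big)$;
2) $b=\operatorname{argmin}\{F(y):\operatorname{supp}(y)\subseteq\Gamma\}$;
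3) $x^{i+1}=b_{\mathrm{T}(b)}$.

We call $\Phi\cup\Omega\cup\Gamma$ the *working set* of the iteration. It contains the supports of $x$, $x^i$ and $b$.

### C. THEORETICAL ANALYSIS

*Definition 1 (WRSC):* Let $\xi>0$ and $0<\delta<1$, and let $\mathbb{W}$ be a family of node sets. The function $F$ satisfies $(\xi,\delta,\mathbb{W})$-WRSC if, for all $S\in\mathbb{W}$ and all $y,z$ supported in $S$,

$$\|y-z-\xi(\nabla F(y)-\nabla F(z))_S\|\le\delta\|y-z\|.$$

*Assumption 1:* The function $F$ satisfies $(\xi,\delta,\mathbb{W})$-WRSC, and every working set lies in a member of $\mathbb{W}$. The number $\gamma$ satisfies $\|(\nabla F(x))_S\|\le\gamma$ for all $S\in\mathbb{W}$.

WRSC makes $F$ strongly convex on the vectors supported in any $S\in\mathbb{W}$, so $b$ exists and is unique.

*Remark 1:* The proof in [1, App. B] applies WRSC to exactly the working set, so Assumption 1 adds nothing to what is used there. The family is written $\mathbb{M}(\mathbb{G},5s)$ in [1, Thm. 1] and $\mathbb{M}(\mathbb{G},8s)$ in [1, Thm. 2]. Either is allowed here, provided that it covers the working sets. In both cases we may take the value used in [1], namely $\gamma=\|(\nabla F(x))_{\mathrm I}\|$ with $\mathrm I$ maximizing this norm over $\mathbb{M}(\mathbb{G},8s)$. If the head and tail projections return at most $2s$ and $5s$ nodes, a working set has at most $8s$ nodes. We claim nothing when a working set is not covered, and Example 2 shows that (2) can then fail.

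We abbreviate

$$t=\frac{\eta}{\xi},\qquad \sigma=\sqrt{1-c_H^2},\qquad L=\frac{1+c_T}{1-\delta},\qquad \lambda=\sqrt{1+L^2\delta^2}.$$

*Theorem 1:* Under Assumption 1, for every $\eta>0$ and $i\ge0$,

$$\|x^{i+1}-x\|\le\alpha_*\|x^i-x\|+\beta_*\gamma,$$

where

$$\alpha_*=\lambda\big(|1-t|+t(\sigma+3\delta)\big),\qquad \beta_*=L\xi+3\lambda\eta. \tag{4}$$

*Proof:* See Appendix A. □

*Theorem 2 (the main theorem of [1]):* Suppose that Assumption 1 holds and that $\alpha_0=c_H(1-\delta)-\delta>0$. Let $\beta_0\ge0$ be arbitrary. Then (2) holds for every $\eta>0$ and $i\ge0$, with

$$\alpha=\frac{\sqrt2(1+c_T)}{1-\delta}\Big(\sqrt{1-\alpha_0^2}+\delta+(1+\delta)|1-t|\Big), \tag{5}$$

$$\beta=\frac{1+c_T}{1-\delta}\bigg(2\eta+\xi+\frac{\sqrt2\beta_0}{\alpha_0}+\frac{\sqrt2\alpha_0\beta_0}{\sqrt{1-\alpha_0^2}}\bigg). \tag{6}$$

*Proof:* See Appendix B. □

*Remark 2:* For $\eta\le\xi$ we have $\delta+(1+\delta)|1-t|=1-t+(2-t)\delta$, so (5) and (6) are exactly the constants of [1, Thm. 1]. The proof in [1] tacitly takes $\eta\le\xi$ when it pulls $\xi-\eta$ out of a norm. It assumes $\alpha_0>0$ in its Lemma 2. It sets $\beta_0=\delta(1+c_H)$ in the theorem and $\beta_0=\xi(1+c_H)$ in that lemma, and Theorem 2 covers both values.

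*Remark 3:* The rate (5) is at least $\sqrt2(1+c_T)\sigma$. This exceeds $4$ for the factors $c_H=\sqrt{1/14}$ and $c_T=\sqrt7$ of [3]. Accordingly, [1] appeals to the boosting procedure of [2] to bring $c_H$ close to $1$. Theorem 1 needs no boosting. Let $\eta=\xi$ and $\delta\le c_H^2/(8(1+c_T))$. Then $\delta\le c_H^2/16$, $\lambda\le1+L\delta\le1+\frac{2}{15}c_H^2$ and $\sigma\le1-\frac12c_H^2$. Hence

$$\alpha_*\le\Big(1+\tfrac{2}{15}c_H^2\Big)\Big(1-\tfrac{5}{16}c_H^2\Big)\le1-\tfrac16c_H^2.$$

*Theorem 3 (cf. [1, Thm. 2]):* Let $(\alpha,\beta)$ be the constants of Theorem 1 or Theorem 2, under the corresponding assumptions. Suppose that $\alpha<1$ and $0<\gamma<\|x\|$. After $n=\lceil\log(\|x\|/\gamma)/\log(1/\alpha)\rceil$ iterations, $x^n$ is supported in an output of the tail projection, and

$$\|x^n-x\|\le\Big(1+\frac{\beta}{1-\alpha}\Big)\gamma.$$

Suppose also that both projections on block $k$, with $N_k$ nodes and edge set $\mathbb{E}^k$, take time $O(|\mathbb{E}^k|\log^3N_k)$, as those of [3] do. If the rest of an iteration takes time $\tau$, the total time is $O\big(n(\tau+\sum_k|\mathbb{E}^k|\log^3N_k)\big)$.

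*Proof:* See Appendix C. □

## V. EXAMPLES

Both examples have $K=s=1$, $\xi=1$, a convex quadratic objective, and exact projections, so that $c_H=c_T=1$. In both, WRSC holds for every $\delta\in(0,1)$, and we let $\delta\to0$.

### A. LARGE STEP SIZES

*Example 1:* Take a single node, $F(y)=\frac12(y-1)^2$ and $x=1$, so that $\gamma=0$. For any fixed $\eta>1$, the constant $\alpha$ printed in [1] tends to $2\sqrt2(1-\eta)<0$. The right side of (2) is then negative at $i=0$. So the printed constant is valid in general only for $\eta\le\xi$.

### B. WRSC ON CONNECTED SETS ONLY

*Example 2:* Take the connected subgraph model on the path $1,2,\dots,9$, with $\eta=1$ and

$$F(y)=\tfrac12(y_1+y_9-1)^2+\tfrac12\sum_{j=2}^{8}y_j^2.$$

No connected set of at most eight nodes contains both endpoints. The Hessian restricted to such a set is therefore the identity, and WRSC holds on $\mathbb{M}(\mathbb{G},8s)$, hence also on $\mathbb{M}(\mathbb{G},5s)$.

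The unit vectors $e_1$ and $e_9$ are both feasible targets with zero gradient. At $i=0$, inequality (2) would place $x^1$ within distance $\alpha$ of each. This is impossible, since $\alpha\to0$ while $\|e_1-e_9\|=\sqrt2$. Thus WRSC on the connected sets alone does not suffice.

## VI. CONCLUSIONS AND FUTURE WORK

When WRSC holds on the working sets, the error recursion of GB-GHTP follows from three elementary estimates. They give smaller constants than the published analysis and ask less of the projections. As in [1], the analysis takes the restricted minimization to be exact. It would be useful to account for an inexact inner solver.

## APPENDIX A PROOF OF THEOREM 1

*Proof:* Write $r^i=x^i-x$ and $\varepsilon=\xi\gamma$. Fix an iteration $i$, and let $S\in\mathbb{W}$ contain its working set. By WRSC and the triangle inequality,

$$\|y-x-\xi(\nabla F(y))_S\|\le\delta\|y-x\|+\varepsilon\qquad\text{for } y\in\{x^i,b\}. \tag{7}$$

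Put $m=\|x_{\Gamma^c}\|$ and $p=\|(b-x)_\Gamma\|$, so that $\|b-x\|^2=p^2+m^2$.

**Step 1: the new error is controlled by the missed mass $m$.** Since $b$ minimizes $F$ over $\Gamma$, we have $(\nabla F(b))_\Gamma=0$. Restricting the vector in (7) to $\Gamma$, with $y=b$, gives

$$p\le\delta\sqrt{p^2+m^2}+\varepsilon. \tag{8}$$

In particular, $(1-\delta)p\le\delta m+\varepsilon$.

The vector $b_{\Phi^c}$ is a restriction of $(b-x)_\Gamma$, so $\|b_{\Phi^c}\|\le p$. By (3), $\|b-x^{i+1}\|\le c_Tp$. Thus $r^{i+1}$ has norm at most $(1+c_T)p$ on $\Gamma$, and it equals $-x$ off $\Gamma$. Since $L\delta\le\lambda$,

$$\|r^{i+1}\|\le\sqrt{m^2+L^2(\delta m+\varepsilon)^2}\le\lambda m+L\varepsilon. \tag{9}$$

**Step 2: the error lies mostly on $\Phi$.** Let $a=\|(r^{i+1})_{\Phi^c}\|$. Then $a\le\|b_{\Phi^c}\|\le p$. The function $u\mapsto u-\delta\sqrt{u^2+m^2}$ is increasing, so (8) remains true with $a$ in place of $p$. Moreover $a^2+m^2\le\|r^{i+1}\|^2$, because $a$ and $m$ are the norms of $r^{i+1}$ on the disjoint sets $\Phi^c$ and $\Phi\setminus\Gamma$. Hence $a\le\delta\|r^{i+1}\|+\varepsilon$. This holds in every iteration, and $r^0=-x$ vanishes off $\Phi$. Therefore

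$$\|(r^j)_{\Phi^c}\|\le\delta\|r^j\|+\varepsilon\qquad\text{for all } j\ge0. \tag{10}$$

**Step 3: the missed mass is controlled by the old error.** Write $r=r^i$, $g=\xi(\nabla F(x^i))_S$ and $\rho=\delta\|r\|+\varepsilon$. By (7) and (10), both $\|g-r\|$ and $\|r_{\Phi^c}\|$ are at most $\rho$.

Let $D$ be the diagonal matrix with entries $\sigma$ on $\Phi$ and $1$ elsewhere. Since $S\supseteq\Phi\cup\Omega$, (3) gives $\|g_\Omega\|\ge c_H\|g_\Phi\|$. Hence $\|g_{\Omega^c}\|^2\le\|g\|^2-c_H^2\|g_\Phi\|^2=\|Dg\|^2$, and

$$\|g_{\Omega^c}\|\le\|Dr\|+\|D(g-r)\|\le\sigma\|r\|+2\rho.$$

By the definition of $\Gamma$, the vector $x^i-tg_\Omega$ vanishes off $\Gamma$. Its distance from $x$ is therefore at least $m$, so

$$m\le\|r-tg_\Omega\|=\|(1-t)r+t(r-g)+tg_{\Omega^c}\|\le\big(|1-t|+t\sigma\big)\|r\|+3t\rho.$$

Substituting this into (9), and using $t\varepsilon=\eta\gamma$, gives the constants (4). □

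Step 2 is needed only because the head projection may compete with $\Phi$ alone. Under the stronger assumption of [2], it can be deleted by letting $D$ scale $\operatorname{supp}(r)$ instead of $\Phi$. Each $3$ in (4) then becomes $2$.

## APPENDIX B PROOF OF THEOREM 2

*Proof:* We show that $\alpha_*\le\alpha$ and $\beta_*\le\beta$. From $\alpha_0>0$ we get $\delta<\frac12$. Since $c_T\ge1$,

$$(\lambda/L)^2=L^{-2}+\delta^2\le\tfrac14(1-\delta)^2+\delta^2\le\tfrac5{16},$$

where the last step uses convexity on $[0,\frac12]$. Thus $\lambda\le\frac35L$, and $\beta_*\le L(\xi+2\eta)\le\beta$.

Let $A=\sqrt{1-\alpha_0^2}$. From $0<\alpha_0\le\min(c_H,1-\delta)$ we get $A\ge\sigma$ and $A\ge\delta$, so $\sigma+3\delta\le2(A+\delta)$. Also $t\le1+|1-t|$, and $1+\sigma+3\delta\le\frac73(1+\delta)$ because $\delta<\frac12$. Therefore

$$\alpha_*\le\tfrac35L\Big(\sigma+3\delta+(1+\sigma+3\delta)|1-t|\Big)\le\tfrac75L\Big(A+\delta+(1+\delta)|1-t|\Big)\le\alpha,$$

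since $\frac75<\sqrt2$. □

## APPENDIX C PROOF OF THEOREM 3

*Proof:* Iterating (2) from $x^0=0$ gives $\|x^n-x\|\le\alpha^n\|x\|+\beta\gamma/(1-\alpha)$. The choice of $n$ makes $\alpha^n\|x\|\le\gamma$. The claim about the support follows from the last step of the algorithm. The time bound is $n$ times the cost of one iteration. □
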